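# Reentrant Parisi Phase in a Neuron Below Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storage of Gaussian patterns by a spherical neuron with margin κ ≥ 0 is studied at positive temperature, below Gardner's capacity α_c. For the error counting potential and every load sufficiently close to α_c, we prove that replica symmetry holds at high temperature, is broken upon cooling, and is restored upon further cooling. We give the lowest transition temperature asymptotically and show that just above it the breaking is full: the order parameter function has a curved segment. We also show that the smallest load at which some bounded monotone error measure breaks replica symmetry is of order α_c², a vanishing fraction of capacity at large margin.

---

The statistical mechanics of a single neuron is usually divided at the storage capacity. Below capacity, with a nonnegative margin, the couplings that store all patterns form a convex set and replica symmetry (RS) describes them exactly. Beyond capacity errors are unavoidable, and replica symmetry breaking (RSB) is expected. Györgyi and Reimann [1] proposed a variational free energy for the neuron and exhibited Parisi phases in the limit of infinite load and temperature. In this Letter we ask how far down in load such behavior extends. It turns out that saturation is not needed. A neuron that can store all of its patterns can be driven into a Parisi phase by heating, and at large margin RSB sets in at an arbitrarily small fraction of capacity.

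The model is that of [1]. The couplings $\mathbf J$ lie on the sphere $|\mathbf J|=\sqrt N$, with uniform probability measure $d\mathbf J$. There are $M=\lfloor\alpha N\rfloor$ independent standard Gaussian inputs $\mathbf S^\mu$, with independent labels $\xi^\mu=\pm1$. At temperature $T=1/\beta$ the partition function is
$$Z=\int d\mathbf J\,\exp\Big(-\beta\sum_{\mu=1}^M V(\Delta^\mu)\Big),\qquad \Delta^\mu=N^{-1/2}\xi^\mu\,\mathbf J\cdot\mathbf S^\mu. \tag{1}$$
By an *error measure with margin κ* we mean a bounded nonincreasing function $V\not\equiv0$ that vanishes on $(\kappa,\infty)$. The error counting potential is $V(y)=\theta(\kappa-y)$. Throughout, $\kappa\ge0$, and $z$ is a standard normal variable with density $\varphi$ and tail $H(r)=\Pr(z>r)$. With $p_\kappa=H(-\kappa)$, the capacity is given by
$$\alpha_c^{-1}=E(\kappa-z)_+^2=(1+\kappa^2)p_\kappa+\kappa\varphi(\kappa). \tag{2}$$

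An order parameter is a nondecreasing right-continuous function $x:[0,1]\to[0,1]$ that equals 1 near 1. It is the distribution function of a probability measure $dx$. Put $D(s)=\int_s^1x$, and let $\Phi(s,y)$ solve Parisi's equation
$$\dot\Phi+\tfrac12\Phi''+\tfrac12x(s)\Phi'^2=0,\qquad \Phi(1,y)=-\beta V(y). \tag{3}$$
On a final interval where $x=1$, this means $\Phi(s,y)=\ln Ee^{-\beta V(y+\sqrt{1-s}\,z)}$. The functional of [1], multiplied by $-\beta$, is
$$\mathcal P[x]=\alpha\Phi(0,0)+\frac12\int_0^1\Big(\frac1{D(s)}-\frac1{1-s}\Big)ds. \tag{4}$$
Its exactness was recently proved in [2]: for bounded continuous $V$, $N^{-1}\ln Z$ converges in probability and in expectation to $\inf\mathcal P$. There the infimum runs over all nondecreasing $x:[0,1]\to[0,1]$, and $\Phi(0,0)$ is defined by the control problem associated with (3). We extend this to all error measures after Lemma 1, and this is our only use of [2].

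We say that *RS holds* if a single step $x_q=1_{[q,1]}$ minimizes $\mathcal P$. Otherwise *RS is broken*, and the true free energy is strictly larger than every RS value. Following [1], we call $x$ of type *SG-I* if it vanishes below some $q_->0$, equals 1 from some $q_+>q_-$ on, jumps at $q_\pm$, and is continuous and strictly increasing in between.

The RS solution is due to Gardner and Derrida [3]. For error-free storage with $\kappa\ge0$ it was proved by Shcherbina and Tirozzi [4]. For binary couplings, RS at small load was proved in [5]. Beyond capacity at $T=0$, Bouten [6] found that a gap in the distribution of stabilities makes the RS solution unstable, and Whyte and Sherrington [7] extended this to finitely many steps of RSB. The instability found below is a thermally rounded form of Bouten's. RSB below capacity is familiar for *negative* margin [8], where error-free storage is already a nonconvex problem. We are not aware of an earlier such result for $\kappa\ge0$. A glass phase that melts upon cooling is known in spin models as inverse freezing [9].

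To state our results, put $\delta=1-\alpha/\alpha_c$ and
$$L(\delta)=\frac{\nu b}{\delta}\ln\frac1\delta,\qquad b=1+\alpha_cp_\kappa,\qquad \nu=\begin{cases}3/2,&\kappa=0,\\ 1,&\kappa>0.\end{cases} \tag{5}$$
At zero margin, $\alpha_c=2$ and $L=3\delta^{-1}\ln(1/\delta)$.

**Theorem 1.** *Fix $\kappa\ge0$ and let $V(y)=\theta(\kappa-y)$.*

*(a) For every $\alpha<\alpha_c$, RS holds for all sufficiently small and all sufficiently large $\beta$.*

*(b) There is $\beta_0=\beta_0(\kappa)$ with the following property. For every $\epsilon\in(0,1)$ and all sufficiently small $\delta>0$, RS is broken for $\beta_0\le\beta\le(1-\epsilon)L(\delta)$ and holds for $\beta\ge(1+\epsilon)L(\delta)$.*

*(c) Let $\beta_*$ be the supremum of the $\beta$ at which RS is broken, so that $\beta_*/L(\delta)\to1$ as $\delta\downarrow0$. For every sufficiently small $\delta>0$ there is $\beta_1<\beta_*$ such that, for $\beta_1<\beta<\beta_*$, every minimizer of $\mathcal P$ is of type SG-I. Moreover, $q_+-q_-\to0$ as $\beta\uparrow\beta_*$.*

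Let $\alpha_*(\kappa)$ be the infimum of the loads at which RS is broken for some error measure with margin $\kappa$ at some temperature.

**Theorem 2.** *For all $\kappa\ge0$ we have $\alpha_*(\kappa)\ge(\kappa+3)^{-4}$, and*
$$16\le\liminf_{\kappa\to\infty}\kappa^4\alpha_*(\kappa)\le\limsup_{\kappa\to\infty}\kappa^4\alpha_*(\kappa)\le32\sqrt3\,e<151. \tag{6}$$
*The upper bound is obtained with the error counting potential. Consequently $\alpha_*/\alpha_c^2$ lies between two positive constants for all $\kappa\ge0$.*

We begin with the stationarity conditions. Let $B$ be a Brownian motion and let $dY_s=x(s)\Phi'(s,Y_s)\,ds+dB_s$, $Y_0=0$. The density of $Y_s$ is the field $P(s,y)$ of [1]. Inside expectations, derivatives of $\Phi$ are evaluated at $(s,Y_s)$. Put
$$F(s)=\int_0^sD^{-2}-\alpha E\Phi'^2,\qquad G(s)=\int_0^sF.$$
We use the following standard facts about (3); see [10,11] and Sec. 2 of [12]. They require only a smooth terminal datum with bounded derivatives, which $\Phi(t,\cdot)$ provides for $t$ close to 1.

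First, for $t<1$ all $y$-derivatives of $\Phi$ are bounded on $[0,t]\times\mathbb R$. Expectations of polynomials in them are jointly continuous in $s$, $\beta$ and $x\in L^1$, as long as the functions $x$ equal 1 on a common interval.

Second, for $t<1$ and every square integrable progressively measurable control $v$,
$$\Phi(0,0)\ge E\Big[\Phi\Big(t,B_t+\int_0^txv\,ds\Big)-\frac12\int_0^txv^2ds\Big], \tag{7}$$
with equality for the martingale $v_s=\Phi'(s,Y_s)$, which obeys $dv=\Phi''dB$.

Third, the first variation is $\delta\mathcal P=-\frac12\int F\,\delta x\,ds$, and
$$\dot F=D^{-2}-\alpha E\Phi''^2, \tag{8a}$$
$$\ddot F=2x\,(D^{-3}+\alpha E\Phi''^3)-\alpha E\Phi'''^2, \tag{8b}$$
$$\dddot F=6x^2D^{-4}-\alpha E\big[\Phi''''^2-12x\,\Phi''\Phi'''^2+6x^2\Phi''^4\big]. \tag{8c}$$
Here (8b) holds almost everywhere, and (8c) holds on intervals where $x$ is constant.

**Lemma 1.** *For every error measure, $\mathcal P$ has a minimizer. There is $\bar q<1$, locally uniform in $\beta$, such that for every minimizer the support of $dx$ lies in $(0,\bar q]$ and consists of global minima of $G$.*

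*Proof.* Let $k=\beta\sup V$. For every $x$, the function $\Phi(s,\cdot)$ is increasing with values in $[-k,0]$, so $\int\Phi'dy\le k$. By the formulas of Girsanov and Itô, the law of $Y$ on $[s,t]$, given $Y_s$, has density $\exp\int_s^tx(u)\,d\Phi(u,Y_u)$ relative to Brownian motion. Integration by parts bounds the exponent by $k$. The transition density of $Y$ is therefore at most $e^k/\sqrt{2\pi(t-s)}$.

Use the martingale property of $\Phi'$ and let $t\uparrow1$. Then use the same bound for the density of $Y_s$. This gives, uniformly in $x$,
$$0<\Phi'(s,y)\le\frac{ke^k}{\sqrt{1-s}},\qquad E\Phi'^2\le\frac{k^2e^{2k}}{\sqrt{s(1-s)}}. \tag{9}$$
Since $\int_0^sD^{-2}\ge s/(1-s)$, we have $F>0$ on an interval $[\bar q,1)$ independent of $x$. Raising $x$ to 1 on this interval strictly lowers $\mathcal P$. Compactness of the probability measures on $[0,\bar q]$ now gives a minimizer.

The derivative of $\mathcal P$ in the direction $x_s-x$ is $\frac12(G(s)-\int G\,dx)$. It is nonnegative at a minimizer, so the support consists of minima of $G$. Finally, $F(0)<0$ excludes the point 0. ∎

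We can now extend the theorem of [2]. Suppose first that $V$ is smooth with bounded derivatives. Raising $x$ to 1 on $[1-\epsilon,1]$ changes $\Phi(0,0)$ by $O(\epsilon)$ and does not increase the integral in (4), so our restriction on $x$ is harmless. A general error measure has monotone mollifications with
$$V(y+\epsilon)\le V_-(y)\le V(y)\le V_+(y)\le V(y-\epsilon).$$
Both $Z$ and $\Phi$ are monotone in $V$, and by (9) these shifts change $\Phi(0,0)$ by $O(\epsilon)$, uniformly in $x$. Hence $N^{-1}\ln Z\to\min\mathcal P$ for every error measure.

Next we turn to stability. For the step $x_q$ and $q\le s<1$, write
$$\omega=1-q,\qquad \tau=1-s,\qquad \zeta=\tau/\omega,\qquad \Lambda(s)=\alpha\tau^2E\Phi''^2.$$
The RS equation $F(q)=0$ reads
$$q=\alpha\omega^2E\,\Phi'(q,\sqrt q\,z)^2. \tag{10}$$
It has a solution in $(0,1)$, by (9) and continuity. By Lemma 1 and (8a), a minimizing step satisfies (10) and the de Almeida–Thouless (AT) condition $\Lambda(q)\le1$. To prove RS we need a sufficient condition. The one below rests on convexity in $1/D$, an idea that appears at zero temperature in the duality of Montanari and Zhou [13].

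**Lemma 2.** *If $q$ solves (10) and $\Lambda(s)<1$ for all $s\in(q,1)$, then $x_q$ is the only minimizer of $\mathcal P$, and $q$ is the only minimum of its function $G$.*

*Proof.* Let $\Phi,Y,F$ and $D_q(s)=1-\max(s,q)$ belong to $x_q$. Put $\bar v_s=\Phi'(s,Y_s)$ and
$$\lambda=D_q^2\dot F=1-\alpha D_q^2E\Phi''^2.$$
By assumption $\lambda>0$ on $(q,1)$, so $\lambda(q)\ge0$. On $(0,q)$ we have $\ddot F=-\alpha E\Phi'''^2<0$, since a bounded nonconstant function is not a quadratic polynomial. Thus $\lambda>0$ except possibly at $q$, which proves the assertion about $G$.

Take another order parameter $x$, with its $D$ and its solution $\Phi_x$. Define a martingale control by
$$v_0=\omega\bar v_0/D(0),\qquad dv=(D_q/D)\,d\bar v.$$
Integration by parts gives
$$\int_0^txv\,ds=\omega\bar v_0+\int_0^tD_q\,d\bar v-D(t)v_t,$$
$$\int_0^tx\,Ev^2ds=\frac{\omega^2\bar v_0^2}{D(0)}+\int_0^t\frac{D_q^2}{D}E\Phi''^2ds-D(t)Ev_t^2.$$
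The same formulas hold with $x_q,D_q,\bar v$ in place of $x,D,v$.

For $t$ near 1 we have $D(t)=D_q(t)=1-t$ and $\Phi_x(t,\cdot)=\Phi(t,\cdot)$. There, neither $v_t-\bar v_t$ nor $Ev_t^2-E\bar v_t^2$ depends on $t$. The controlled position in (7) equals $Y_t-(1-t)(v_t-\bar v_t)$. By (9), replacing it by $Y_t$ causes an error $O(\sqrt{1-t})$.

Apply (7) to $x$, subtract the equality for $x_q$, and let $t\uparrow1$. With $h=1/D-1/D_q$ we obtain
$$2(\mathcal P[x]-\mathcal P[x_q])\ge\int_0^1\lambda h\,ds-\alpha\omega^2\bar v_0^2h(0).$$
Since $\int_0^q\lambda=-\omega^2F(0)=\alpha\omega^2\bar v_0^2$, the right side equals
$$\int_0^q\lambda(s)\Big(\frac1{D(s)}-\frac1{D(0)}\Big)ds+\int_q^1\lambda(s)\Big(\frac1{D(s)}-\frac1{1-s}\Big)ds.$$
Both integrands are nonnegative, and both vanish identically only if $x=x_q$. ∎

We now specialize to error counting and $x=x_q$. Let $m(r)=\varphi(r)/H(r)$. We recall that
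$$r_+<m\le r_++1,\qquad m'=m(m-r)\in(0,1),$$
and that $m''$ and $m'''$ are bounded. Also $m=r+1/r+O(r^{-3})$ at $+\infty$, and $m$ has Gaussian decay at $-\infty$. Hence $m^2-(r^2+2)1_{r>0}$ and $m'-1_{r>0}$ are integrable.

Put $\eta=1/(e^\beta-1)$ and $r=(\kappa-y)/\sqrt\tau$. For $s\ge q$, $\Phi(s,y)$ equals $\psi(r)=\ln(\eta+H(r))$ up to a constant. When $\eta<1$, define $R$ by $H(R)=\eta$, so that $R^2\sim2\beta$ as $\beta\to\infty$. Put
$$\ell=\ln\frac\eta{H(r)}=\int_R^rm,\qquad \sigma=\frac1{1+e^{-\ell}}.$$
Primes on $\sigma$ denote $\ell$-derivatives, and those on $m$ and $\psi$ denote $r$-derivatives. Then
$$\psi'=-(1-\sigma)m,\qquad \psi''=-(1-\sigma)m'+\sigma'm^2.$$
Let $E_s$ denote expectation at $r_s=(\kappa-Y_s)/\sqrt\tau$. The RS equation and $\Lambda$ become
$$q=\alpha\omega E_q[(1-\sigma)^2m^2],\qquad \Lambda(s)=\alpha E_s\psi''^2. \tag{11}$$
The variable $r_q$ has density $n(r)=\sqrt{\omega/q}\;\varphi\big((\sqrt\omega\,r-\kappa)/\sqrt q\big)$. Gaussian integration by parts gives $E_q[rm]=\kappa\omega^{-1/2}E_qm+(q/\omega)E_qm'$. Together with $m'=m^2-rm$ and $\kappa\ge0$, this yields
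$$E_qm'\le\omega E_qm^2. \tag{12}$$

After time $q$, the process $Y$ is Brownian motion reweighted by $\eta+1_{Y_1>\kappa}$. It is thus a mixture of a free motion, describing an abandoned pattern, and a motion conditioned on $Y_1>\kappa$, describing a stored one. Given the path up to time $s$, the probability of the free motion is $\sigma$, evaluated at $r_s$. Let $\tilde E_s$ refer to the conditioned motion started from the density $n$. Then
$$\Lambda(s)\le\alpha\tilde E_sm'^2+\alpha E_s[\sigma'^2m^4]. \tag{13}$$
The last term comes from the patterns near $r=R$, which hesitate between being stored and being abandoned. They are rare but very susceptible, and they cause the instability.

In the time $\ln(1/\zeta)$, the conditioned motion of $r$ has generator $\frac12\partial_r^2+(r/2-m)\partial_r$. Differentiating $m'=m^2-rm$ twice shows that this generator maps $m'$ to $-m'(1-m')$. Therefore
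$$\tilde E_sm'^2=E_qm'-\tilde E_s[m'(1-m')]-\int_q^s\tilde E_t[m'(1-m')]\frac{dt}{1-t}\le E_qm'. \tag{14}$$

For the free motion, $r_q=\sqrt\zeta\,r_s+\sqrt{1-\zeta}\,z$, with $z$ independent of $r_q$. Regard $n\sigma$ as a function of $r$, and use $d\ell=m\,dr$. For $k\ge1$ and continuous $f$ with $|f|\le C\sigma'^2$ we get
$$E_s[f(\ell)m^k]=\sqrt\zeta\int_{\ln\eta}^\infty\frac{f}{\sigma}\,m^{k-1}\,E\big[(n\sigma)(\sqrt\zeta\,r+\sqrt{1-\zeta}\,z)\big]\,d\ell. \tag{15}$$
Here $|f|/\sigma\le Ce^{-|\ell|}$. For $R\ge1$ we also have $m/R\le2+|\ell|$, because $\ell\ge R(r-R)$ when $r\ge R$. In particular,
$$E_s[\sigma'^2m^4]\le CR^3\sup(n\sigma). \tag{16}$$

*Proof of Theorem 1(a).* As $\beta\to0$ we have $\psi''\to0$ uniformly, so Lemma 2 applies to any solution of (11).

For large $\beta$, consider $q-\alpha\omega E_qm^2$. It is negative at some small $q_1>0$. It is positive at some $q_2\in(q_1,1)$, because $\omega E_qm^2\to1/\alpha_c$ as $q\to1$. By dominated convergence, for large $\beta$ Eq. (11) has a solution $q\in[q_1,q_2]$, and this solution satisfies $\alpha\omega E_qm^2=q+o(1)$.

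By (12) and (14), the first term of (13) is then at most $q_2+o(1)$. Moreover $\sup(n\sigma)\le Ce^{-cR^2}$: bound $\sigma$ by $e^{-3R^2/8}$ for $r\le R/2$, and use the Gaussian decay of $n$ for $r\ge R/2$. By (16), the second term of (13) tends to zero uniformly in $s$. Lemma 2 applies. ∎

Near capacity we need the weight of the hesitating patterns precisely. Put
$$a=R\sqrt\omega,\qquad K=R^3n(R),\qquad u=R^2(1-\zeta),\qquad g(\ell)=\frac1{2\cosh(\ell/2)},$$
so that $\sigma=e^{\ell/2}g$ and $\sigma'=g^2$. Constants may depend on $\kappa$.

**Lemma 3.** *Consider any sequence of parameters with $\delta\downarrow0$, $\omega\to0$ and $a\to\infty$. The overlap $q$ need not solve (11). Then*
$$\ln K=\ln(1/\omega)-(1+o(1))\,\beta\omega, \tag{17}$$
$$q-\alpha\omega E_q[(1-\sigma)^2m^2]=\delta-b\omega+o(\omega)+O(K\omega/a^2), \tag{18}$$
$$\Lambda(q)=\alpha p_\kappa+O(\sqrt\omega)+\alpha K\,(1/6+o(1)), \tag{19}$$
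$$\Lambda(s)\le1-c\,\omega^{\nu-1}+\alpha E_s[\sigma'^2m^4]\qquad(q\le s<1), \tag{20}$$
*where $c>0$ and the last term is $O(K)$ uniformly in $s$. If $s$ varies so that $u\to u_0\in[0,\infty]$, then for $f$ and $k$ as in (15),*
$$\frac{E_s[fm^k]}{R^{k-4}K}\to\int f\rho_{u_0}\,d\ell,\qquad \rho_u(\ell)=e^{-u/8}\,\frac{Eg(\ell+\sqrt u\,z)}{g(\ell)},\qquad\rho_\infty=0. \tag{21}$$

*Proof.* Eq. (17) follows from $K=a^3\varphi((a-\kappa)/\sqrt q)/(\omega\sqrt q)$ and $a^2\sim2\beta\omega$.

We may assume $\omega\le1/3$ and $a\ge1+2\kappa$. For $0\le r\le R$,
$$\sigma\le e^{-(R^2-r^2)/2},\qquad n(r)\le n(R)\,e^{\omega(R^2-r^2)/(2q)}.$$
Both $n$ and $\sigma$ increase on $r<0$. For $r\ge R$ we have $n'/n\le-\omega R/2$. Hence
$$n\sigma\le n(R)e^{-(R^2-r_+^2)/4}\quad(r\le R),\qquad n\le n(R)e^{-\omega R(r-R)/2}\quad(r\ge R). \tag{22}$$
In particular $n\sigma\le n(R)$, so (16) is $O(K)$.

To prove (21), divide (15) by $R^{k-1}n(R)=R^{k-4}K$. The bounds after (15) justify dominated convergence. Fix $\ell$ and $z$, and put $r_0=\sqrt\zeta\,r+\sqrt{1-\zeta}\,z$. Then $R(r-R)\to\ell$, $m/R\to1$, and
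$$R(r_0-R)=\sqrt\zeta\,R(r-R)-\frac u{1+\sqrt\zeta}+\sqrt u\,z.$$
If $u_0=\infty$, this tends to $-\infty$, and $(n\sigma)(r_0)/n(R)\to0$ by (22). Otherwise $\zeta\to1$. Since $n'/n=O(\omega R)$ near $R$, we then have
$$(n\sigma)(r_0)/n(R)\to\sigma(\ell-u_0/2+\sqrt{u_0}\,z).$$
A Gaussian shift gives $E\sigma(\ell-u/2+\sqrt u\,z)=\sigma(\ell)\rho_u(\ell)$, which proves (21).

Next, we claim
$$\omega E_q[\sigma m^2]+E_q[\sigma m']+E_q[\sigma'm^2]=O(Rn(R))=O(K\omega/a^2). \tag{23}$$
On $r\le R$, the first bound in (22) gives this for all three terms. On $r\ge R$, the second bound and $1/(\omega R)\le R$ give it for the first two terms. For the third term use $n\le n(R)$ and $\sigma'\le e^{-R(r-R)}$.

Because $n\le C\sqrt\omega$, the integrability properties of $m$ yield
$$E_qm'=p_\kappa+O(\sqrt\omega),\qquad E_qm'^2=p_\kappa+O(\sqrt\omega),$$
$$\omega E_qm^2=E(\kappa-\sqrt q\,z)_+^2+2\omega p_\kappa+O(\omega^{3/2})=\alpha_c^{-1}+\omega p_\kappa+O(\omega^{3/2}).$$
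Together with (23) these give (18). They also give (19): expand $\psi''^2$, and use (21) with $u_0=0$ and $\int\sigma'^2d\ell=1/6$.

It remains to prove (20). For $\kappa>0$, Eq. (2) gives $\alpha_cp_\kappa<1$, so (20) follows from (13) and (14). For $\kappa=0$, Eq. (12) gives $\alpha_cE_qm'\le1+O(\omega)$. The event $|r_q|\le1$ has probability at least $c\sqrt\omega$. Given this event, the conditioned motion stays in $[-2,2]$ while $\zeta\ge1/2$ with probability bounded below, because its generator does not depend on $\omega$. Thus $\tilde E_s[m'(1-m')]\ge c\sqrt\omega$ for $\zeta\ge1/2$. For every $s$, one of the two subtracted terms in (14) is therefore at least $c\sqrt\omega\ln2$. This proves (20). ∎

*Proof of Theorem 1(b).* Suppose that RS holds along a sequence with $\delta\downarrow0$ and $\beta\to\infty$, and let $x_q$ be a minimizer. We first check the hypotheses of Lemma 3.

If $q$ had a limit point below 1, then at that point (11) would give
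$$q=\alpha_c\omega E_qm^2>\alpha_cE(\kappa-\sqrt q\,z)_+^2\ge q,$$
which is absurd. So $\omega\to0$. If $a$ had a finite limit point $a_0$, then $\sigma\to1$ on $\{\kappa-z>a_0\}$, and (11) would give
$$1\le\alpha_cE[(\kappa-z)_+^2;\ \kappa-z\le a_0]<1.$$
So $a\to\infty$.

The AT condition and (19) imply $K=O(1)$. Then (18) gives $\omega\sim\delta/b$. For $\kappa=0$ we have $\alpha p_\kappa=1-\delta=1-O(\omega)$, so (19) improves the bound to $K=O(\sqrt\omega)$. In both cases,
$$\omega\sim\delta/b,\qquad K=O(\omega^{\nu-1}). \tag{24}$$
By (17), $\beta\omega\ge(\nu-o(1))\ln(1/\omega)$, that is, $\beta\ge(1-o(1))L(\delta)$.

It follows that for every $\epsilon$ there is $\beta_0(\epsilon)$ such that RS is broken on $[\beta_0(\epsilon),(1-\epsilon)L]$ for all small $\delta$. The value $\beta_0(1/2)$ serves for every $\epsilon$, since $L/2>\beta_0(\epsilon)$ when $\delta$ is small.

Conversely, let $\delta\downarrow0$ and $\beta\ge(1+\epsilon)L$. Uniformly for $|b\omega/\delta-1|\le\epsilon/4$ we have $\beta\omega\ge(1+\epsilon/2)\,\nu\ln(1/\delta)$. Lemma 3 applies, and (17) gives $K=o(\omega^{\nu-1})$. Expression (18) changes sign on this range of $\omega$, so (11) has a solution there. By (20) it satisfies $\Lambda(s)<1$ for all $s$, and RS holds by Lemma 2. ∎

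To identify the phase we exclude gaps in the support through the sign of (8c). This strategy has been used for the Sherrington–Kirkpatrick (SK) model; see [12] and the work of Zhou cited there. Here the sign comes from the hesitating patterns.

*Proof of Theorem 1(c).* By continuity and Lemma 1, the set of $\beta$ at which RS holds is closed. Thus RS holds at $\beta_*$, and values with broken RS accumulate at $\beta_*$ from below. Let $x_q$ be a minimizer at $\beta_*$, and let $\delta\downarrow0$. Then (24) holds. By (17) and $\beta_*\sim L$ we have $K=\omega^{\nu-1+o(1)}$, so $R^2K\ge K/\omega\to\infty$.

*Step 1: higher moments.* For $j=2,3,4$, differentiation gives
$$\psi^{(j)}=\sigma^{(j-1)}m^j+O(1+\sigma'm^{j-2}),\qquad|\sigma^{(j-1)}|\le\sigma'.$$
Consider the products $\psi'''^2$ and $\psi''^3$, of weight $k=6$, and $\psi''''^2$, $\psi''\psi'''^2$ and $\psi''^4$, of weight $k=8$. Replacing each $\psi^{(j)}$ by $\sigma^{(j-1)}m^j$ changes such a product by
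$$O(1+\sigma'm^{k/2}+\sigma'^2m^{k-2}).$$
By (21) and the Cauchy–Schwarz inequality, this error has expectation
$$O\big(1+(R^{k-4}K)^{1/2}+R^{k-6}K\big)=o(R^{k-4}K).$$
So (21) evaluates all five moments to leading order. Also $E_s\psi''^2=O(1)$ by (20).

*Step 2: $\Lambda(s)<1$ for all $s>q$.* By (8a) and (8b), along a sequence with $u\to u_0<\infty$,
$$\frac{\tau\dot\Lambda(s)}{\alpha R^2K}=\frac{E_s[\psi'''^2-2\psi''^3-2\psi''^2]}{R^2K}\to\int(\sigma''^2-2\sigma'^3)\,\rho_{u_0}\,d\ell.$$
Since $\sigma''^2=g^4(1-4g^2)$, the limit equals
$$e^{-u_0/8}\int(g^3-6g^5)(\ell)\,Eg(\ell+\sqrt{u_0}\,z)\,d\ell. \tag{25}$$
The Fourier transform of $g$ is positive. Hence so are the transforms of $g^3$ and of the Gaussian smoothing of $g$. The transform of $g^3-6g^5=\frac12(g^3)''-\frac18g^3$ is therefore negative. By Parseval's identity, (25) is negative. In particular, $\dot\Lambda(q)<0$ for small $\delta$.

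Suppose that along a sequence $\delta\downarrow0$ there were points $s>q$ with $\Lambda(s)\ge1$. If $u$ stays bounded, then $\Lambda(q)\le1$ and the mean value theorem give points with bounded $u$ and $\dot\Lambda\ge0$. This contradicts the sign of (25). If $u\to\infty$ along a subsequence, then (20), (21) and (24) give $\Lambda(s)\le1-c\,\omega^{\nu-1}+o(K)<1$, again a contradiction. So for small $\delta$, Lemma 2 applies at $\beta_*$.

*Step 3: the support is an interval.* The integrals $\int\sigma'^jd\ell$ equal $1/6$, $1/30$ and $1/140$ for $j=2,3,4$. Moreover $\sigma'''=\sigma'(1-6\sigma')$. Step 1 at $s=q$ gives, uniformly for $x_0\in[0,1]$,
$$\frac{E_q[\psi''''^2-12x_0\psi''\psi'''^2+6x_0^2\psi''^4]}{R^4K}\to\frac{(3x_0-2)^2+1}{210}>0.$$
It also gives $E_q\psi'''^2\sim E_q\psi''^3\sim R^2K/30$. Recall that $\partial_y^j\Phi=(-1)^j\omega^{-j/2}\psi^{(j)}$ and $D=\omega$ at $s=q$. For small $\delta$, two statements therefore hold at $s=q$:

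(i) The right side of (8c) is negative when $x$ is replaced there by any $x_0\in[0,1]$.

(ii) The ratio $X=\alpha E\Phi'''^2/(2D^{-3}+2\alpha E\Phi''^3)$ has a positive denominator and lies in $(1/4,3/4)$.

Fix such a $\delta$, and let $\beta\to\beta_*$. By compactness and the uniqueness in Lemma 2, all minimizers converge to $x_q$ in $L^1$. Their functions $G$ converge uniformly on $[0,\bar q]$. By Lemmas 1 and 2 their supports shrink to $\{q\}$. For $\beta$ near $\beta_*$, statements (i) and (ii) thus hold throughout the convex hull of the support.

Suppose that the support has a gap $(s_1,s_2)$. Both endpoints are global minima of $G$, with $\dot G=0$. For $s$ in the gap, the remainder formula of Hermite interpolation gives a point $s'\in(s_1,s_2)$ with
$$G(s)-G(s_1)=\dddot F(s')\,(s-s_1)^2(s-s_2)^2/24.$$
This is negative by (i), a contradiction.

The support is therefore an interval $[q_-,q_+]$, and it is nondegenerate whenever RS is broken. On it $F=0$, so (8b) gives $x=X$ in its interior. Hence $x$ is continuous and strictly increasing there. By (ii) it jumps at both ends, so it is of type SG-I.

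*Step 4: RS is broken on a whole interval below $\beta_*$.* Let $I$ be a small closed interval around $q$. We claim that for $\beta$ near $\beta_*$, RS holds if and only if some $q'\in I$ satisfies (11) and the AT condition.

Necessity follows from the convergence of minimizers. For sufficiency we check Lemma 2 for $x_{q'}$. Near $q$, the inequality $\dot\Lambda<0$ persists by continuity. On compact subsets of $(q,1)$, so does $\Lambda<1$. Near 1 we have $\Lambda=O(\sqrt\tau)$ locally uniformly, because $\psi''$ is square integrable and $r_s$ has density $O(\sqrt\tau)$.

The RS equation and the AT condition involve functions that are real analytic in $(\beta,q')$. Near $\beta_*$, the RS set is thus the projection of a compact semianalytic set. It is therefore a finite union of points and intervals [14]. Its complement accumulates at $\beta_*$ from below, and so contains an interval $(\beta_1,\beta_*)$. ∎

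Finally we consider small loads and arbitrary error measures.

*Proof of Theorem 2.* For the lower bounds, fix any error measure, any $\beta$, and any solution $q$ of (10). For $s\ge q$, tilt the standard normal law by $e^{-\beta V(y+\sqrt\tau z)}$. The tilted law has mean $\sqrt\tau\,\Phi'$ and variance $1+\tau\Phi''$.

The tilting factor is nondecreasing in $z$, and constant above $r=(\kappa-y)/\sqrt\tau$. So the tilted law is a mixture of normal laws conditioned on $z>r'$, with $-\infty\le r'\le r$. These have means in $[0,m(r)]$ and variances at most 1. Hence
$$0\le\sqrt\tau\,\Phi'\le m(r),\qquad-1\le\tau\Phi''\le m(r)^2/4.$$
As $Y_s\ge B_s$, we have $\sqrt\tau\,m(r_s)\le\kappa+1+|B_s|$. The right side has $L^4$ norm at most $A=\kappa+3$. Consequently
$$q\le\alpha A^2,\qquad\Lambda(s)\le\alpha\Big(1+\frac{A^4}{16\tau^2}\Big). \tag{26}$$

For $s$ close to 1 we need a second bound. Given $Y_q$ and $Y_1$, the path on $[q,1]$ is a Brownian bridge. So the estimator $(Y_s-\zeta Y_q)/(1-\zeta)$ differs from $Y_1$ by a centered normal variable of variance $\tau/(1-\zeta)$. The conditional variance of $Y_1$ at time $s$ is $\tau(1+\tau\Phi'')$, and it is at most the conditional mean square error of this estimator. Jensen's inequality gives $E(1+\tau\Phi'')^2\le3/(1-\zeta)^2$. Thus
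$$\Lambda(s)\le\alpha\Big(1+\frac3{(1-\zeta)^2}\Big). \tag{27}$$

Let $\alpha\le A^{-4}$, so that $q\le1/9$. For $\zeta\ge1/2$, Eq. (26) gives $\Lambda\le1/81+81/256<1$. For $\zeta\le1/2$, Eq. (27) gives $\Lambda\le13/81$. RS holds by Lemma 2.

Now let $\alpha\le\Gamma\kappa^{-4}$ with $\Gamma<16$, and choose $\zeta_0<1$ with $16\zeta_0^2>\Gamma$. Use (26) for $\zeta\ge\zeta_0$ and (27) for $\zeta\le\zeta_0$. This gives $\sup\Lambda<1$ for large $\kappa$, uniformly in $V$ and $\beta$, and proves the first inequality of (6).

For the upper bound take the error counting potential, with $\alpha=\Gamma\kappa^{-4}$ and $\beta=\ln(1+1/H(\kappa))$. Then $R=\kappa$. Suppose that RS holds along a sequence $\kappa\to\infty$, with minimizers $x_q$. By (26) we may assume $\kappa^2q\to Q<\infty$. At $r_q=(\kappa-\sqrt q\,z)/\sqrt\omega$ we have
$$m/\kappa\to1,\qquad m/\kappa\le C(1+|z|),\qquad\ell\to Q/2-\sqrt Q\,z.$$
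By dominated convergence, (11) and the AT condition become
$$Q=\Gamma E(1-\sigma)^2,\qquad\Gamma E\sigma'^2\le1,\qquad\ell\sim N(Q/2,Q). \tag{28}$$
These have the form of the RS and AT conditions of an SK model with spins 0 and 1, in which a spin records whether a pattern is stored.

The first relation forces $Q>0$. The law of $\ell$ has density $e^{\ell/2-Q/8}$ relative to that of $W=\sqrt Q\,z$. By the symmetry of $W$, Eq. (28) reads
$$Q=\tfrac12\Gamma e^{-Q/8}Eg(W),\qquad Q\,\frac{Eg(W)^3}{Eg(W)}\le1.$$
Both $g^2$ and the density of $W$ decrease with $|\ell|$. Chebyshev's association inequality for the measure $g\,d\ell$ therefore gives
$$\frac{Eg(W)^3}{Eg(W)}\ge\frac{\int g^3}{\int g}=\frac18.$$
Hence $Q\le8$. From $g(\ell)\ge\frac12e^{-\ell^2/8}$ we then get $Eg(W)\ge1/(2\sqrt3)$, so
$$\Gamma=\frac{2Qe^{Q/8}}{Eg(W)}\le32\sqrt3\,e.$$
For every larger $\Gamma$, RS is thus broken for all large $\kappa$. This completes (6).

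The last assertion follows from these bounds, from $\alpha_c\sim\kappa^{-2}$, and from the inequality $\alpha_*<\alpha_c$ supplied by Theorem 1. ∎

In conclusion, the Parisi phase that Györgyi and Reimann exhibited at infinite load already occurs below capacity, for every nonnegative margin. At large margin the error counting potential breaks RS at a load of order $\alpha_c^2$, and no bounded monotone error measure does so earlier by more than a constant factor. We have identified the type of RSB only near the lowest transition and close to capacity. The rest of the broken phase, and the exact constant in (6), remain open.

---

[1] G. Györgyi and P. Reimann, Phys. Rev. Lett. **79**, 2746 (1997), cond-mat/9708188; see also J. Stat. Phys. **101**, 679 (2000).

[2] OpenAI, *The free energy of the spherical random perceptron*, preprint (September 24, 2026), github.com/openai/math.

[3] E. Gardner, J. Phys. A **21**, 257 (1988); E. Gardner and B. Derrida, *ibid.* **21**, 271 (1988).

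[4] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).

[5] M. Talagrand, *Mean Field Models for Spin Glasses* (Springer, 2011); E. Bolthausen, S. Nakajima, N. Sun, and C. Xu, Proc. Mach. Learn. Res. **178** (2022).

[6] M. Bouten, J. Phys. A **27**, 6021 (1994).

[7] W. Whyte and D. Sherrington, J. Phys. A **29**, 3063 (1996).

[8] S. Franz and G. Parisi, J. Phys. A **49**, 145001 (2016); B. L. Annesi, E. M. Malatesta, and F. Zamponi, SciPost Phys. **18**, 118 (2025).

[9] N. Schupper and N. M. Shnerb, cond-mat/0502033; A. Crisanti and L. Leuzzi, cond-mat/0504677.

[10] A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields **161**, 817 (2015); Commun. Math. Phys. **335**, 1429 (2015).

[11] A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

[12] P. Lopatto, *Parisi measure of the Sherrington–Kirkpatrick model with external field*, arXiv:2610.00127.

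[13] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970.

[14] E. Bierstone and P. D. Milman, Publ. Math. IHÉS **67**, 5 (1988).
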